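# One disc or all of them: verifying independence with self-decomposable weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted Independent Component Analysis rests on a theorem of Bedychaj, Spurek, Struski and Tabor: components that are uncorrelated under all normal weights centred in a ball are independent. We construct examples that limit its extension to products of other symmetric weights. For a self-decomposable weight $w$ in two dimensions the answer is all or nothing. If $\int_1^\infty |\log\hat w(\xi)|\,\xi^{-2}d\xi$ diverges (normal, Cauchy, Student or logistic weights), any disc of centres is enough. If it converges (Laplace or Matérn weights), no disc can be left out: some dependent pair is uncorrelated at every centre outside it. In every dimension the same integral decides whether a ball is enough. Just outside the self-decomposable class, we construct infinitely divisible weights, arbitrarily close to the normal density, for which even all centres together are not enough.

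## 1 Introduction

An ICA method needs a computable condition that separates independence from mere lack of correlation. Weighting the data gives such a condition. One multiplies the density by a bump centred at a point $m$, computes an ordinary covariance matrix, and lets $m$ vary. Bedychaj et al. (2019) proved that, for normal bumps, diagonality at all centres in an arbitrarily small ball implies independence. This justifies their MWeICA algorithm and the independence index of its nonlinear successor (Bedychaj et al., 2020).

We first recall the closest earlier work. Yeredor (2000) separated sources by diagonalizing covariances under exponential weights. These are Hessians of the cumulant generating function, and diagonal Hessians also underlie the separability proof of Theis (2004). Todros and Hero (2013) observed that every product weight preserves independence, and developed the exponential and normal cases. Jaworski et al. (2022) derived independence from zero correlation on all quantile rectangles, so their weights vary in size as well as in position.

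For translates of one fixed bump, the published converse results known to us concern the normal density. That case is special, because moving the centre amounts to an exponential tilt. For other bumps there are Fourier formulas for the weighted mean (Raphan and Simoncelli, 2011; Torres, 2026), but they do not say which centres are needed.

In this paper we take products of a smooth enough, even, positive density $w$. Many standard choices are *self-decomposable*: $\hat w(\xi)/\hat w(b\xi)$ is a characteristic function for every $b\in(0,1)$. Put
$$I(w)=\int_1^\infty \frac{-\log \hat w(\xi)}{\xi^2}\,d\xi .$$
Our main results are two constructions.

- If $w$ is self-decomposable and $I(w)<\infty$, dependence of two variables can be hidden from every centre outside any prescribed disc (Theorem 1).
- If self-decomposability is required only for $b\le 1-\varepsilon$, dependence can be hidden from all centres. The data can be whitened, and the weight can be arbitrarily close to the standard normal density (Theorem 2).

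Both are sharp. The first is impossible when $I(w)=\infty$, and the second is impossible when $\varepsilon=0$ (Theorem 3). Notation is fixed in Section 2, the constructions are in Sections 3 and 4, and the converse is in Section 5.

## 2 Weighted data

We write $\hat f(\xi)=\int f(x)e^{-i\xi x}dx$. The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

A *weight* is an even, positive, locally absolutely continuous probability density $w$ on $\mathbb R$ such that $w$ and
$$v(x)=xw(x)$$
are bounded. Let $\mathbf X$ be a random vector in $\mathbb R^d$, $d\ge2$. The law of $\mathbf X_{[m]}$ is that of $\mathbf X$ multiplied by $\prod_l w(m_l-x_l)$ and normalized. For whitened data and standard normal $w$, this is the weighting of Bedychaj et al. (2019).

Let $M(m)=\mathbb E\prod_l w(m_l-X_l)$. Define $M_i$ by replacing $w$ with $v$ in the $i$-th factor, and $M_{ij}$ by doing so in two different factors. The off-diagonal covariances of $\mathbf X_{[m]}$ are
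$$c_{ij}(m)=\frac{MM_{ij}-M_iM_j}{M^2}. \tag{1}$$
They exist without moment assumptions and are continuous in $m$. We call $E\subset\mathbb R^d$ *sufficient* for $w$ if every $\mathbf X$ whose $c_{ij}$ all vanish on $E$ has independent components.

Both constructions use the following reduction to one variable.

**Observation 2.1.** *Let $g$ be a positive density and let $u$ be a nonzero real function with $\int u=0$ and $|u|\le g/2$. Then*
$$f(x)=\big(g(x_1)g(x_2)+u(x_1)u(x_2)\big)\prod_{l\ge3}g(x_l)$$
*is a positive density with marginals $g$ and dependent components. All $c_{ij}(m)$ vanish whenever $D(m_1)D(m_2)=0$, where*
$$D=(w*g)(v*u)-(v*g)(w*u).$$

*Proof.* The claims about $f$ are immediate. Only $c_{12}$ can be nonzero, so we may take $d=2$. Now take determinants in
$$\begin{pmatrix}M&M_2\\ M_1&M_{12}\end{pmatrix}=T(m_1)T(m_2)^{\top},\qquad T=\begin{pmatrix}w*g&w*u\\ v*g&v*u\end{pmatrix}. \qquad\square$$

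All our weights are infinitely divisible, with $\hat w=e^{-\psi}$ and
$$\psi(\xi)=\frac{\alpha\xi^2}2+\int(1-\cos\xi y)\,\nu(dy),\qquad \nu(dy)=\frac{k(|y|)}{|y|}\,dy. \tag{2}$$
Here $\alpha\ge0$, $k\ge0$ and $\int\min(1,y^2)\,d\nu<\infty$. We use two classical facts (Sato, 1999, Corollary 15.11 and Theorem 53.1). A symmetric law is self-decomposable if and only if it has the form (2) with $k$ nonincreasing. Every such law is unimodal.

For a self-decomposable weight, write $k(x)=\Pi((x,\infty))$ with $\Pi$ a symmetric Lévy measure, and put
$$\Psi(\xi)=\alpha\xi^2+\int(1-\cos\xi y)\,\Pi(dy),\qquad \psi_R(\xi)=\int_{|y|\le R}(1-\cos\xi y)\,\nu(dy).$$

**Observation 2.2.** *Let $w$ be a self-decomposable weight.*

*(a) We have $\psi(\xi)=\int_0^{|\xi|}\Psi(t)\,dt/t$. Hence $\psi$ is locally absolutely continuous and nondecreasing on $[0,\infty)$, and $\hat v=-i\psi'\hat w$.*

*(b) $I(w)<\infty$ if and only if $\alpha=0$ and $\int_0^1k<\infty$.*

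*(c) For every $R>0$ we have $\psi_R(\xi)\ge 2k(R)\log(1+|\xi|)-C_R$.*

*Proof.* Part (a) follows from Fubini's theorem and the distributional identity $\hat v=i\hat w'$. For (b), use $\int_1^\infty(1-\cos\xi y)\xi^{-2}d\xi\asymp\min(|y|,1)$. For (c), use $k\ge k(R)$ on $(0,R]$. $\square$

## 3 Construction of hidden dependence

We need a bump with a prescribed Fourier decay. The construction is that of Ingham (1934).

**Observation 3.1.** *Let $a>0$, and let $\Omega\ge0$ be nondecreasing with $\int_1^\infty\Omega(\xi)\xi^{-2}d\xi<\infty$. There is an even smooth probability density $\phi$, supported in $[-a,a]$, such that*
$$|\hat\phi(\xi+i\lambda)|\le Ce^{a|\lambda|-\Omega(|\xi|)}\qquad(\xi,\lambda\in\mathbb R).$$

*Proof.* Put $n_j=\lceil\Omega(e^{j+1})\rceil+1$ and choose $j_0$ with $\sum_{j\ge j_0}n_je^{1-j}\le a$. Let $\phi$ be the infinite convolution of uniform densities given by
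$$\hat\phi(z)=\prod_{j\ge j_0}\Big(\frac{\sin(e^{1-j}z)}{e^{1-j}z}\Big)^{n_j}.$$
Apply $|\sin z/z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|)$. When $e^j\le|\xi|\le e^{j+1}$, the $j$-th factor supplies the decay $e^{-n_j}\le e^{-\Omega(|\xi|)}$. The range $|\xi|\le e^{j_0}$ is absorbed in $C$. $\square$

**Theorem 1.** *Let $w$ be a self-decomposable weight with $I(w)<\infty$, let $d\ge2$, and let $B\subset\mathbb R^2$ be an open disc. There is a random vector $\mathbf X$ in $\mathbb R^d$, with positive continuous density and dependent components, such that $\mathbf X_{[m]}$ has uncorrelated components whenever $(m_1,m_2)\notin B$. If $w$ has finite variance, so does $\mathbf X$.*

We start from the classical fact that a convolution power of the noise law has a linear posterior mean (see Akyol et al., 2012). We perturb this power so that its posterior mean changes only on a short interval. The perturbation comes from a semigroup formula of the kind used for Stein equations of self-decomposable laws (Arras and Houdré, 2019). The main difficulty is to keep the perturbed density positive without any assumption on the tails of $w$.

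*Proof.* After a translation we may assume $[-a,a]^2\subset B$ for some $a>0$. By Observation 2.2(b), $\alpha=0$, so $k(R)>0$ for some $R$. Fix an integer $n$ with $nk(R)>1$ and put $s=2n+2$. By Observation 2.2(c),
$$(1+|\xi|)e^{-n\psi_R(\xi)}\ \text{ is integrable and tends to }0\text{ at infinity}. \tag{3}$$
Take $\phi$ from Observation 3.1 with $\Omega=(n+1)\psi$.

**STEP 1.** Let $g=w^{*s}$ and define $u$ by
$$\hat u(\xi)=i\,e^{-s\psi(\xi)}\int_0^\xi\hat\phi(\eta)e^{(s+1)\psi(\eta)}d\eta=\int_0^1 i\xi\,\hat\phi(b\xi)\,e^{-s\psi(\xi)+(s+1)\psi(b\xi)}\,db. \tag{4}$$
Since $|\hat u|\le C|\xi|e^{-n\psi}$, the function $u$ is continuous. It is real, odd and nonzero. In Steps 2–4 we prove
$$|u|\le Cg. \tag{5}$$

Assume this for now. For $p\in\{g,u\}$, the Fourier transform of $(s+1)(v*p)(x)-x\,(w*p)(x)$ is
$$-i(s+1)\psi'\hat w\hat p-i(\hat w\hat p)'=-i\,e^{-(s+1)\psi}\big(e^{s\psi}\hat p\big)'.$$
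It equals $0$ for $p=g$ and $\hat\phi$ for $p=u$. Therefore
$$D=\frac{(w*g)\,\phi}{s+1},$$
which vanishes outside $[-a,a]$. Observation 2.1, applied to a small multiple of $u$, gives the theorem.

**STEP 2.** We remove the large jumps. Let $\nu_b$ be the image of $\nu$ under $y\mapsto by$. Its density is $k(|y|/b)/|y|$, so $\nu_b\le\nu$. Hence $\sigma_b=s\nu-(s+1)\nu_b$ satisfies
$$-\nu\le\sigma_b\le s\nu .$$
The exponent in the last integral of (4) is $\int(\cos\xi y-1)\,d\sigma_b$.

Let $\bar\sigma_b$ and $\bar\nu$ be the restrictions to $\{|y|>R\}$, and set
$$\mu_b=e^{-\bar\sigma_b(\mathbb R)}\sum_{j\ge0}\frac{\bar\sigma_b^{*j}}{j!},\qquad \mu=e^{-s\bar\nu(\mathbb R)}\sum_{j\ge0}\frac{(s\bar\nu)^{*j}}{j!}.$$
Comparing term by term gives $|\mu_b|\le C\mu$, uniformly in $b$. Define $G$ and $f_b$ by
$$\hat G=e^{-s\psi_R},\qquad \hat f_b(z)=iz\,\hat\phi(bz)\exp\int_{|y|\le R}(\cos zy-1)\,d\sigma_b .$$
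Then $g=G*\mu$ and $\hat u=\int_0^1\hat f_b\hat\mu_b\,db$. It is therefore enough to prove
$$\int_0^1|f_b(x)|\,db\le C\,G(x). \tag{6}$$
Indeed, Fubini's theorem then gives $u=\int_0^1f_b*\mu_b\,db$ and $|u|\le C\,G*\mu$.

**STEP 3.** We bound the entire function $\hat f_b$ at $z=\xi+i\lambda$, $\lambda\ge0$. Put
$$K(\lambda)=\int_{|y|\le R}(\cosh\lambda y-1)\,d\nu,\qquad A=\int_{|y|\le R}(1-\cos\xi y)\cosh\lambda y\,d\nu .$$
Let $K_b$ and $A_b$ be the same integrals against $\nu_b$. Then
$$A_b\le A,\qquad A_b\le\psi(b\xi)+2K_b,\qquad K_b\ge K(b\lambda).$$
The real part of the exponent in $\hat f_b(z)$ is $sK-(s+1)K_b-sA+(s+1)A_b$. Write $s+1=(n+2)+(n+1)$. Apply the first inequality to $n+2$ copies of $A_b$ and the second to the other $n+1$. The real part is then at most $sK-K_b-nA+(n+1)\psi(b\xi)$. By the choice of $\phi$,
$$|\hat f_b(z)|\le C|z|\,e^{sK(\lambda)}\,e^{ab\lambda-K(b\lambda)}\,e^{-nA}. \tag{7}$$
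Since $A\ge\psi_R(\xi)$, condition (3) lets us shift the Fourier inversion integrals for $f_b$ and $G$ to any line $\operatorname{Im}z=\lambda\ge0$.

**STEP 4.** We compare $f_b$ with $G$ at the saddle point. For large $x>0$ choose $\lambda$ with $sK'(\lambda)=x$, and put $V=K''(\lambda)$. As $x\to\infty$, both $\lambda$ and $V$ tend to infinity, and $V\le Ce^{\lambda R}$. We have
$$A\ge \tfrac14V\xi^2\quad(|\xi|\le 1/R),\qquad A\ge\psi_R(\xi)+c\big(\cosh(\lambda R/2)-1\big)\quad(|\xi|\ge1/R).$$
For the second bound, note that $\int_{R/2\le|y|\le R}(1-\cos\xi y)\,d\nu$ is continuous, is positive for $\xi\ne0$, and has a positive limit at infinity. Together with (3), these bounds give
$$\int_{|\xi|\ge1/R}(1+|\xi|)e^{-nA}d\xi=o(V^{-1/2}),\qquad \int(1+|\xi|)e^{-nA}d\xi\le CV^{-1/2}. \tag{8}$$

On the shifted line,
$$G(x)=\frac{e^{sK(\lambda)-\lambda x}}{2\pi}\int\exp\Big(s\int_{|y|\le R}(e^{-i\xi y}-1+i\xi y)e^{\lambda y}d\nu\Big)d\xi .$$
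The integrand has modulus $e^{-sA}$, and its exponent is $-sV\xi^2/2+O(V|\xi|^3)$. Substitute $\xi=t/\sqrt V$. Dominated convergence on $|\xi|\le1/R$, and (8) elsewhere, show that the outer integral is asymptotic to $\sqrt{2\pi/(sV)}$. Thus, for large $x$,
$$G(x)\ge c\,V^{-1/2}e^{sK(\lambda)-\lambda x}.$$
Now (7), (8) and $|z|\le\lambda(1+|\xi|)$ give $|f_b(x)|\le C\lambda e^{ab\lambda-K(b\lambda)}G(x)$. Since $K(t)\ge ct^2$,
$$\int_0^1|f_b(x)|\,db\le C\,G(x)\int_0^\infty e^{at-K(t)}dt\le C\,G(x).$$
By symmetry, (6) holds for all large $|x|$.

Finally, (7) with $\lambda=0$ bounds the $f_b$ uniformly. The density $G$ is self-decomposable, because $k\mathbf 1_{(0,R]}$ is nonincreasing. It is therefore unimodal, and being positive for large $|x|$, it is bounded below on bounded sets. So (6) holds everywhere. $\square$

## 4 Construction of an almost normal weight that misses dependence

In Theorem 1 the dependence is still visible from inside the disc. We now remove the disc as well, at the price of a slight failure of self-decomposability.

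**Theorem 2.** *There are smooth, infinitely divisible weights $w_\varepsilon$, $0<\varepsilon<1$, with the following properties.*

*(i) As $\varepsilon\to0$, $w_\varepsilon$ and each of its derivatives converge uniformly to the standard normal density and its derivatives.*

*(ii) $\hat w_\varepsilon(\xi)/\hat w_\varepsilon(b\xi)$ is a characteristic function for all $0<b\le1-\varepsilon$.*

*(iii) For each $\varepsilon$ and $d\ge2$ there is a random vector $\mathbf X$ with positive smooth density, mean zero, identity covariance and dependent components, such that $\mathbf X_{[m]}$ has uncorrelated components for every $m\in\mathbb R^d$.*

Since $\hat w_\varepsilon>0$, convolution with $w_\varepsilon$ is injective. The failure therefore does not come from frequencies that the weight erases. Instead, we arrange that a high band of frequencies produces the same weighted means as the band around zero.

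*Proof.* **STEP 1.** Let $g$ be the density proportional to $g_0(x-1)+g_0(x+1)$, where $g_0(x)=x^{-4}\sin^4(x/4)$. Then $\hat g(\eta)$ is $\cos\eta$ times a cubic B-spline on $[-1,1]$, and
$$g(x)\asymp(1+|x|)^{-4},\qquad \hat g(\eta)\asymp(1-|\eta|)_+^3 .$$
Let $\tau^2$ be the variance of $g$. We construct weights tending to $\mathcal N(0,\tau^2)$. Rescaling both data and weight by $1/\tau$ then gives the theorem.

Let $N\ge\max(5,1/\varepsilon)$ be an integer and put $L=N+1$. In Steps 1–3 the constants do not depend on $N$ or $\varepsilon$. For $x>0$ put
$$k_0(x)=x^{-1/2}\Big(\frac{\tau^2}{\sqrt\pi}L^{3/2}e^{-Lx}+\varepsilon\int_0^Le^{-yx}dy\Big).$$
This function is integrable, $x^{1/2}k_0(x)$ is decreasing, and
$$k_0(x)\ge\tfrac\varepsilon2\min(x^{-3/2},L^{3/2}). \tag{9}$$
Let $\psi_0$ be given by (2) with $\alpha=0$ and $k=k_0$, and let
$$F(\xi)=\psi_0'(\xi)=2\int_0^\infty k_0(x)\sin\xi x\,dx .$$
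The first summand of $k_0$ contributes a $\tau^2$-Lipschitz function to $F$, and the second summand is at most $x^{-3/2}$. Hence
$$|F(\eta)-F(\eta')|\le C|\eta-\eta'|^{1/2}\ \text{ on }[-1,1],\qquad P:=e^{-\psi_0}\hat g\asymp(1-|\eta|)_+^3. \tag{10}$$
Moreover, $\int_0^\infty x^{-1/2}e^{-yx}\sin\xi x\,dx=\sqrt\pi\operatorname{Im}(y-i\xi)^{-1/2}$. So for fixed $N$, the functions $F,F',F''$ tend to zero at infinity.

**STEP 2.** Define
$$S(\xi)=(N^2-\xi^2)_+^N,\qquad Q=P*S,\qquad h=\frac{(FP)*S}{Q}\quad\text{on }(-L,L).$$
The function $h$ is odd and $|h|\le C$. We show that it varies slowly.

Let $\xi\in[0,L)$, $t=L-\xi$ and $\theta=t/L$. Substituting $\eta=1-y$ and cancelling $t^N(2N-t)^N$ gives $h(\xi)-F(1)=J_1(t)/J_0(t)$, where
$$J_l(t)=\int_0^2\big(F(1-y)-F(1)\big)^lP(1-y)\,W_t(y)\,dy,\qquad W_t(y)=\Big(1-\frac yt\Big)_+^N\Big(1+\frac y{2N-t}\Big)^N .$$
Let $j\le2$ and $\zeta=Ny/t$. The $j$-th $t$-derivative of the first factor of $W_t$ is at most $Ct^{-j}(1+\zeta)^2e^{-\zeta/2}$ in modulus. That of the second is at most $CN^{-j}\le Ct^{-j}$, because $2N-t\ge N-1$. So $|\partial_t^jW_t|\le Ct^{-j}e^{-\zeta/4}$. Also $W_t\ge1/e$ on $[0,\theta]$. By (10),
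$$J_0\ge c\,\theta^4,\qquad |J_0^{(j)}|\le Ct^{-j}\theta^4,\qquad |J_1^{(j)}|\le Ct^{-j}\theta^{9/2}.$$
Consequently $h(\xi)\to F(1)$ as $\xi\to L$, and
$$|h^{(j)}(\xi)|\le CL^{-1/2}\,t^{1/2-j}\qquad(j=1,2),\qquad t=\big||\xi|-L\big|. \tag{11}$$

Fix an even smooth $\chi$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Extend $h$ by $\operatorname{sign}(\xi)F(1)\chi(\xi/L)$ for $|\xi|\ge L$. The extension is absolutely continuous and satisfies (11) for all $\xi\ne\pm L$.

Let $x\ge1/L$. In $\int h'(\xi)e^{-i\xi x}d\xi$, the region $t\le1/x$ contributes at most $C(Lx)^{-1/2}$ by (11). One integration by parts gives the same bound for the rest. Together with $\|h\|_1\le CL$, this yields
$$|\hat h(x)|\le CL^{-1/2}\min(x^{-3/2},L^{3/2})\qquad(x>0). \tag{12}$$

**STEP 3.** For $\omega>2L+1$ put $\Delta(\xi)=h(\xi)-\chi(\xi/L)F(\omega+\xi)$. As $\omega\to\infty$, the second term tends to zero in $C^2$ and keeps a fixed compact support. Its Fourier transform is therefore $o(1)/(1+x^2)$. By (9) and (12), we can fix first $N$ and then $\omega$ so large that $|\hat\Delta|\le\varepsilon k_0/5$ on $(0,\infty)$. Set
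$$k(x)=k_0(x)+\frac1\pi\int\Delta(\xi)\sin\big((\omega+\xi)x\big)d\xi,\qquad\text{so that}\qquad |k-k_0|\le\frac\varepsilon5k_0 . \tag{13}$$
Define $\psi$ and $w=w_\varepsilon$ by (2), with this $k$ and $\alpha=0$. Inverting the sine transform gives $\psi'(\xi)=F(\xi)+\Delta(\xi-\omega)$ for $\xi\ge0$. In particular,
$$\psi=\psi_0\ \text{ on }[-1,1],\qquad \psi'(\omega+\xi)=h(\xi)\ \text{ for }|\xi|\le L. \tag{14}$$

**STEP 4.** We check the properties of the weight. We have $0\le\psi_0(\xi)-L^2\Phi(\xi/L)\le C\varepsilon|\xi|^{3/2}$, where
$$\Phi(t)=\frac{2\tau^2}{\sqrt\pi}\int_0^\infty(1-\cos tx)\,x^{-3/2}e^{-x}dx .$$
Here $\Phi(t)\sim\tau^2t^2/2$ at zero, and $\Phi(t)\ge c\min(t^2,|t|^{1/2})$. By (13), $\psi(\xi)\to\tau^2\xi^2/2$ as $\varepsilon\to0$, and $\psi\ge c\min(\xi^2,|\xi|^{1/2})$ uniformly in $\varepsilon$. Fourier inversion and dominated convergence give smoothness and (i).

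The function $v$ is bounded because $\hat v=-i\psi'\hat w$ is integrable. Let $\bar\nu$ be the restriction of $\nu$ to $\{|y|>1\}$. By the compound Poisson expansion, $w$ dominates a positive multiple of $\bar\nu*\bar\nu$ convolved with a probability measure. The density of $\bar\nu*\bar\nu$ is bounded, continuous and everywhere positive, so $w>0$. Thus $w$ is a weight.

For $b\le1-\varepsilon$,
$$k(x/b)\le(1+\varepsilon/5)\sqrt b\,k_0(x)\le(1-\varepsilon/5)k_0(x)\le k(x).$$
Hence $\psi(\xi)-\psi(b\xi)$ has the form (2), which proves (ii).

**STEP 5.** Define $U$ by $\hat U(\omega+\xi)=Q(\xi)e^{\psi(\omega+\xi)}$. Constants may now depend on all the parameters. Let $t=L-|\xi|$ be small and positive. Then $Q\asymp t^{N+4}$, and the derivatives of order $j\le4$ of both $Q$ and $(FP)*S$ are $O(t^{N+4-j})$. Hence $h^{(j)}=O(t^{-j})$. By (14), the derivatives of $\hat U$ up to order four are $O(t^N)$. So $\hat U\in C_c^4$, and
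$$|U(x)|\le C(1+|x|)^{-4}\le Cg(x).$$

By (14), the transforms of $w*g$ and $v*g$ are $P$ and $-iFP$. At $\omega+\xi$, the transforms of $w*U$ and $v*U$ are $(P*S)(\xi)$ and $-i((FP)*S)(\xi)$. With $\rho(x)=\int S(\xi)e^{i(\omega+\xi)x}d\xi$, this says
$$w*U=\rho\cdot(w*g),\qquad v*U=\rho\cdot(v*g).$$

Let $u$ be a small positive multiple of $\operatorname{Re}U$. Taking real parts gives $D\equiv0$. Since $\hat U$ is real, nonzero and supported in $(0,\infty)$, the function $u$ is even and nonzero, and $\int u=0$. Observation 2.1 now gives a dependent vector with all $c_{ij}\equiv0$. Its density is smooth because $g$ and $u$ are band-limited. Its mean is zero and its covariance is $\tau^2$ times the identity, because $g$ and $u$ are even. This proves (iii). $\square$

## 5 Theory: sufficient sets of centres

We now show that neither construction can be pushed further. The first step is a uniqueness statement in one variable. Its proof uses the equality case of Kato's inequality for a Lévy generator.

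**Proposition 1.** *Let $w$ be a self-decomposable weight. Let $\mu\neq0$ be a finite positive measure and $\sigma$ a finite signed measure on $\mathbb R$. If $(v*\sigma)(w*\mu)=(w*\sigma)(v*\mu)$ on $\mathbb R$, then $\sigma$ is a multiple of $\mu$.*

*Proof.* Subtracting a multiple of $\mu$, we may assume $\sigma(\mathbb R)=0$. Put $q=w*\sigma$ and $z=v*\sigma$. Then $\int q=0$ and $z=rq$, where $r=(v*\mu)/(w*\mu)$ is continuous. Since $\hat w>0$, it suffices to show $q=0$.

If $\Pi=0$, then $w$ is normal and $v=-\alpha w'$. The equation $-\alpha q'=rq$ forces $q$ to have constant sign, so $q=0$.

Now let $\Pi\ne0$ and suppose $q\neq0$. The open set $O=\{q>0\}$ is nonempty and not dense.

**STEP 1.** By unimodality, $v$ vanishes at infinity and $v'=w+xw'$ is integrable. So $z$ vanishes at infinity and $z'\in L^1$. As $z$ also vanishes at the zeros of $q$, the integral of $z'$ over each component of $O$ is zero.

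Let $P_t$ be convolution with the probability measure whose transform is $e^{-t\Psi}$. Observation 2.2(a) gives $\widehat{z'}=\Psi\hat q$. Hence $P_tq-q=-\int_0^tP_\tau z'\,d\tau$, and $(P_tq-q)/t\to-z'$ in $L^1$. The function
$$\frac{P_tq_+-q_+}t-\mathbf 1_O\frac{P_tq-q}t=\frac{P_tq_+-\mathbf 1_OP_tq}{t}$$
is nonnegative, and its integral tends to $\int_Oz'=0$. Therefore $(P_tq_+-q_+)/t\to-\mathbf 1_Oz'$ in $L^1$.

Test this against a function $\varphi\in C_c^\infty$ that is constant on each component of $O$. The operator $P_t$ is symmetric, and the derivatives of $\varphi$ vanish on $O$. The formula for the generator (Sato, 1999, Theorem 31.5) thus gives
$$\int_Oq(x)\int\big(\varphi(x+y)-\varphi(x)\big)\,\Pi(dy)\,dx=0. \tag{15}$$

**STEP 2.** Taking $\varphi\ge0$ supported outside $\overline O$ shows that $O+\operatorname{supp}\Pi\subset\overline O$. So $\overline O$ is invariant under the closed group generated by the symmetric set $\operatorname{supp}\Pi$. Since $\overline O\ne\mathbb R$, this group is $\ell\mathbb Z$ for some $\ell>0$.

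It follows that $\overline O$ is covered by disjoint compact intervals $C_j=C_0+j\ell$. Put $a_j=\int_{C_j}q_+$. Choosing $\varphi$ equal to $1$ on $C_j$ and $0$ on the other intervals turns (15) into
$$\sum_l\Pi(\{l\ell\})(a_{j-l}-a_j)=0 .$$
The sequence $(a_j)$ is nonnegative, summable and nonzero. At the largest index where it attains its maximum, every term of this sum is nonpositive and at least one is negative. This is a contradiction. $\square$

We also use a theorem of Beurling (Koosis, 1988, Chapter VII.B). If $\kappa$ is a finite complex measure with
$$\int_0^\infty\frac{\log|\kappa|([t,\infty))}{1+t^2}\,dt=-\infty,$$
and $\hat\kappa$ vanishes on a set of positive Lebesgue measure, then $\kappa=0$.

**Theorem 3.** *Let $w$ be a self-decomposable weight and $d\ge2$. Every dense subset of $\mathbb R^d$ is sufficient. If $I(w)=\infty$, every set of positive Lebesgue measure is sufficient.*

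*Proof.* **STEP 1.** Suppose all $c_{ij}$ vanish on a dense set, and hence everywhere. Fix $i\ne j$ and all coordinates of $m$ except $m_i$. As functions of $m_i$,
$$M=w*\mu,\qquad M_i=v*\mu,\qquad M_j=w*\sigma,\qquad M_{ij}=v*\sigma,$$
for a finite positive measure $\mu\neq0$ and a finite signed measure $\sigma$. By (1) and Proposition 1, $M_j/M$ does not depend on $m_i$. It is therefore a function of $m_j$ alone.

Apply Proposition 1 again, now in the variable $m_j$. It shows that the functions $m_j\mapsto M(m)$, for different values of the other coordinates, are proportional. This holds for every $j$, so $M$ is a product of functions of one variable.

But $M$ is the density of $\mathbf X+\mathbf Z$, where $\mathbf Z$ is independent of $\mathbf X$ and has independent components with density $w$. Since $\hat w>0$, the characteristic function of $\mathbf X$ factors.

**STEP 2.** Let $I(w)=\infty$. By Observation 2.2(b), either $\alpha>0$ or $k(0+)=\infty$. In both cases $e^{-\psi/2}$ is integrable, in the second by Observation 2.2(c). Monotonicity of $\psi$ gives
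$$\int_{|\xi|\ge t}(1+|\psi'|)e^{-\psi}d\xi\le Ce^{-\psi(t)/2}.$$

As a function of any single coordinate, $H=MM_{ij}-M_iM_j$ is a difference of products of two functions of the form $w*\sigma$ or $v*\sigma$. It is therefore the Fourier transform of an integrable function whose absolute mass outside $[-t,t]$ is at most $Ce^{-\psi(t/2)/2}$. By Beurling's theorem, on each line parallel to an axis, $H$ vanishes either identically or on a null set.

If $H$ vanishes on a set of positive measure in $\mathbb R^d$, Fubini's theorem and induction on the number of variables give $H\equiv0$. Step 1 finishes the proof. $\square$

Combining Theorems 1 and 3 gives the dichotomy.

**Corollary 1.** *Let $w$ be a self-decomposable weight and $d\ge2$. A ball of centres is sufficient if and only if $I(w)=\infty$. If $I(w)<\infty$, every sufficient set has dense projection onto each coordinate plane. In particular, for $d=2$ and $I(w)<\infty$, the sufficient sets are exactly the dense ones.*

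**Remark 1.** The independence index of Bedychaj et al. (2019) averages the diagonalization error of $\operatorname{cov}\mathbf X_{[m]}$ over centres drawn from $\mathbf X$. Let $\mathbf X$ have a density and finite variance. By Theorem 3, the index still vanishes exactly under independence when it is computed with any self-decomposable product weight satisfying $I(w)=\infty$.

## 6 Examples

All the weights below are self-decomposable (Sato, 1999, Section 15; Halgreen, 1979, for Student densities). The outcome does not depend on their scale.

| Weight | Growth of $-\log\hat w(\xi)$ as $\xi\to+\infty$ | Centres in the plane |
|---|---|---|
| Normal | $\xi^2$ | any disc is enough |
| Cauchy, Student, logistic, hyperbolic secant | $\xi$ | any disc is enough |
| Stable, index $1\le\gamma\le2$ | $\xi^\gamma$ | any disc is enough |
| Stable, index $0<\gamma<1$ | $\xi^\gamma$ | no disc can be omitted |
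| Laplace and Matérn, $\hat w=(1+\xi^2)^{-\beta}$, $\beta>1/2$ | $\log\xi$ | no disc can be omitted |

The tails of the weight do not decide the outcome. Logistic and Laplace weights both have exponential tails, yet they lie on opposite sides. Infinite differentiability does not decide it either, since all stable densities are smooth.

## 7 Conclusion

Among self-decomposable weights, the theorem behind MWeICA extends exactly to those with $I(w)=\infty$. For the remaining ones, two dependent variables can be uncorrelated at every centre outside an arbitrarily small disc. Outside this class, an arbitrarily small smooth change of the normal weight can destroy the theorem altogether.

These results concern the exact independence criterion. They do not extend the joint diagonalization step of MWeICA, which uses the affine equivariance of normal weights. The dependence in our examples may be weak, and the weights of Theorem 2 have infinite variance. We leave open how strong hidden dependence can be, and which weights that are not self-decomposable still detect all dependence.
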